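\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\eps{\varepsilon}
\def\E{\mathbf{E}}
\def\F{\mathbb{F}}
\def\calF{\mathcal{F}}

\begin{document}
\title{Fixed Points of Supermajority Rule:\\ Tight Bounds on the Number of Stable Harmonious Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a preference network, each of $n$ members ranks all the members. A set is a
{\em $\delta$-stable harmonious community} if, for every insider $u$ and outsider
$v$, at least a $(1/2+\delta)$-fraction of the set prefers $u$ to $v$. Borgs,
Chayes, Marple and Teng introduced these communities and proved that there are at
most $n^{O(\log n/\delta^2)}$ of them.

We determine how far this bound can be improved. For all $n\ge 2$ and
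$0<\delta<1/2$, the maximum number $N$ of such communities satisfies
\[
\ln N=\Theta\left(\ln n+\min\left\{n,\ \frac{\ln^2(2+\delta^2n)}{-\ln(1-4\delta^2)}\right\}\right),
\]
with absolute constants. In particular, no fixed supermajority short of unanimity
makes the number polynomial. Sharper results hold when the tolerated dissent
$\eps=1/2-\delta$ is small. If $\eps\to0$ and $\eps=n^{-o(1)}$, then
$N=n^{(1/2+o(1))\log_{1/\eps}n}$. If $\eps=\kappa n^{-1/D}$ for a fixed integer
$D\ge3$ and a fixed $\kappa\ge 4D$, then $N=\Theta(n^{(D-1)/2+1/D})$. The lower
bounds come from symmetric matrices over finite fields and from random graphs.
The sharp upper bounds use the fact that the voters of a community are also its
winners, so that each sampled ballot helps to predict the next voter.
\end{abstract}

\section{Introduction: Stability and the Number of Communities}

A rule that allows communities to overlap may accept exponentially many subsets
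of a network. A common remedy is to retain only the {\em stable} communities,
those that meet the rule with a margin. Two questions then arise.
\begin{itemize}
\item {\bf Abundance}: How many communities can survive a given margin?
\item {\bf Enumeration}: Can the survivors be listed in time polynomial in the
size of the network and of the list?
\end{itemize}
For the self-determined communities of Balcan, Borgs, Braverman, Chayes and Teng
\cite{B3CT}, a constant margin leaves polynomially many communities, and they can
be listed efficiently. However, the axiomatic study of Borgs, Chayes, Marple and
Teng \cite{BCMT} showed that this rule is not monotone. Those authors proposed
the {\em harmonious rule}, which is based on pairwise majorities and satisfies
seven of their eight axioms. For its stable communities they obtained a
quasi-polynomial upper bound and no lower bound. In this paper we determine, for
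every margin, how many stable harmonious communities there can be, up to a
constant factor in the exponent.

\subsection{Preference Networks and Harmonious Communities}

We use the framework of \cite{B3CT,BCMT}. A {\em preference network} $A=(V,\Pi)$
consists of a set $V$ of $n$ members and a linear order $\pi_s$ on $V$ for each
$s\in V$. We say that $s$ {\em prefers} $u$ to $v$ if $u$ precedes $v$ in $\pi_s$.
Throughout, the {\em margin} $\delta$ lies in $(0,1/2)$, and
\[
\eps=1/2-\delta
\]
is the tolerated {\em dissent}.

\begin{definition}[Stable Harmonious Communities \cite{BCMT}]
A non-empty set $S\subseteq V$ is a {\em $\delta$-stable harmonious community}, or
a {\em $\delta$-stable community} for short, if for all $u\in S$ and $v\in V-S$,
at most $\eps|S|$ members of $S$ prefer $v$ to $u$.
\end{definition}

Let $N(n,\delta)$ be the largest number of $\delta$-stable communities in a
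preference network with $n$ members. The last theorem of \cite{BCMT} bounds this
number by $n^{12\ln n/\delta^2}$. Its proof recovers a community from a
logarithmic sample of its members, as in \cite{AGSS,B3CT}. Later, Zeng {\em et
al.}\ \cite{Zeng} designed a different rule that has polynomially many
communities. We know of no subsequent bound on $N(n,\delta)$.

\subsection{Highlights of the Paper}

\subsubsection*{The number of communities at every margin}

Put
\[
J=\ln\frac1{1-4\delta^2}=\ln\frac{1}{4\eps(1-\eps)}.
\]
This quantity is of order $\delta^2$ for small margins and of order $\ln(1/\eps)$
near unanimity. Theorem~\ref{thm:all} states that, uniformly in $n\ge2$ and
$\delta$,
\[
\ln N(n,\delta)=\Theta\left(\ln n+\min\left\{n,\ \frac{\ln^2(2+\delta^2n)}{J}\right\}\right).
\]
Thus both factors $\ln n$ and $1/\delta^2$ in the exponent of \cite{BCMT} are
necessary, for example throughout the range $n^{-0.49}\le\delta\le0.49$. The bound
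can be improved at the two ends of the scale, and the formula says by how much.
The maximum is exponential in $n$ exactly when $\delta=O(n^{-1/2})$, and
polynomial exactly when $\eps\le n^{-\Omega(1)}$.

\subsubsection*{Leading constants and exact exponents}

Near unanimity we also find the constant in the exponent. By
Theorem~\ref{thm:constant},
\[
N(n,\delta)=n^{(1/2+o(1))\log_{1/\eps}n}
\qquad\text{if $\eps\to0$ and $\eps=n^{-o(1)}$.}
\]
For every fixed $\delta$, the same theorem improves the upper bound of \cite{BCMT}
to $n^{(1+o(1))\ln n/(12\delta^2)}$. We do not determine the best constant for
fixed $\delta$. At a sequence of polynomial scales, Theorem~\ref{thm:poly} gives
the order of $N$ itself: for a fixed integer $D\ge3$ and a fixed $\kappa\ge4D$,
\[
N(n,\delta)=\Theta\bigl(n^{(D-1)/2+1/D}\bigr)\qquad\text{if $\eps=\kappa n^{-1/D}$.}
\]
The first three exponents are $4/3$, $7/4$ and $11/5$.

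The constant $1/2$ has the following source. The sampling argument pays $\ln n$ to
name each sampled voter. But each voter is also a candidate whom the earlier
voters tend to rank highly. The cost of naming a voter therefore falls linearly
along the sample, and the total cost is a triangular sum. We implement this idea
in two ways. One uses multiplicative weights \cite{LW}, with an update reminiscent
of Horstein's feedback scheme \cite{Horstein}. The other uses shrinking candidate
sets in the manner of Kleitman and Winston \cite{KW}.

\subsubsection*{Networks with many communities}

The closest earlier lower bounds concern the $(\alpha,\beta)$-clusters of Mishra
{\em et al.}\ \cite{Mishra}. These are vertex sets $X$ in a graph such that every
insider is adjacent to at least $\alpha|X|$ vertices of $X$ and every outsider to
at most $\beta|X|$. Balcan {\em et al.}\ \cite[Theorem 10]{B3CT} counted cliques in
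a random graph to obtain $n^{\Omega(\log n)}$ clusters with $\alpha=1$ and any
fixed $\beta\in(1/2,1)$. Rubinstein's reductions \cite{Rubinstein} use rows and
columns of bivariate polynomials, and produce graphs with
$n^{(\log n)^{1-o(1)}}$ clusters with $\alpha=1$ and $\beta=o(1)$.

We give an exact translation from graphs to preference networks
(Lemma~\ref{lem:twin}). Under it, the first of these results yields
$n^{\Omega(\log n)}$ communities for fixed $\delta<1/4$, and the second yields
$n^{(\log n)^{1-o(1)}}$ for every fixed $\delta$. Neither gives the dependence on
the margin.

For small margins we follow the first-moment approach of \cite{B3CT}, but count
much larger sets whose density is only slightly above $1/2$. For large margins we
index communities by symmetric matrices, and let members recognize one another
through the identity behind Blom's key distribution scheme \cite{Blom}. As in
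\cite{Rubinstein}, an error-correcting code keeps outsiders from being nearly
accepted. The $d(d+1)/2$ free entries of a symmetric $d\times d$ matrix match the
triangular sum in the upper bound.

\subsubsection*{Complexity of enumeration}

A large worst-case count does not by itself rule out an algorithm that is fast
whenever the list is short. Combining our translation with a hardness theorem of
\cite{Rubinstein}, we show in Section~\ref{sec:complexity} that for fixed $\delta$
the Exponential Time Hypothesis rules this out as well.

\section{Stable Communities: Basic Properties}\label{sec:basic}

In this section, we collect the facts about sampling that our upper bounds need,
and we show how graphs give rise to preference networks.

If all members have the same ranking, each of its non-empty initial segments is a
community. Hence
\begin{equation}\label{eq:trivial}
n\le N(n,\delta)\le 2^n.
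\end{equation}
The function $N(n,\delta)$ is non-increasing in $\delta$. It is non-decreasing in
$n$, since adding a member whom all others rank last destroys no community.

\subsection{Identification by Samples}

Let $\sigma=(s_1,\dots,s_T)\in V^T$ and $S\subseteq V$. We say that $\sigma$ {\em
errs} on a pair $(u,v)\in S\times(V-S)$ if at least $T/2$ of its entries prefer
$v$ to $u$. As in \cite{BCMT}, $\sigma$ {\em identifies} $S$ if it errs on no such
pair. A {\em sample} from $S$ is a sequence of independent uniform elements of $S$.

\begin{lemma}\label{lem:sample}
\begin{enumerate}
\item[(i)] A sample of length $T$ from a $\delta$-stable community errs on any
given pair with probability at most $e^{-TJ/2}$.
\item[(ii)] If $|S|=|S'|$ and $\sigma$ errs on at most $b$ pairs for each of $S$
and $S'$, then $|S-S'|\le\sqrt{2b}$. In particular, $\sigma$ identifies at most
one set of each size.
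\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y$ be the number of entries that prefer $v$ to $u$, and let
$z=(1-\eps)/\eps>1$. Then $\E[z^Y]\le(1-\eps+\eps z)^T=(2(1-\eps))^T$. Markov's
inequality gives $\Pr[Y\ge T/2]\le(4\eps(1-\eps))^{T/2}$, which is (i).

If $u\in S-S'$ and $v\in S'-S$, then $\sigma$ errs on $(u,v)$ for $S$ or on
$(v,u)$ for $S'$. There are $|S-S'|^2$ such pairs, which proves (ii).
\end{proof}

We will repeatedly use the sample length
\[
T_0=\lceil 6\ln n/J\rceil .
\]
There are at most $n^2/4$ pairs, so a sample of length $T_0$ from a
$\delta$-stable community fails to identify it with probability at most $1/(4n)$.
In particular,
\begin{equation}\label{eq:crude}
N(n,\delta)\le n^{T_0+1}.
\end{equation}
This is the argument of \cite{BCMT} with a sharper tail estimate.

\subsection{From Graphs to Preference Networks}

Let $G$ be a graph on a vertex set $U$, with loops allowed. For a non-empty
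$X\subseteq U$ and $v\in U$, let $a_X(v)$ be the fraction of $X$ that is adjacent
to $v$. We say that $X$ {\em has gap $\gamma$} if $a_X(u)-a_X(v)\ge\gamma$ for all
$u\in X$ and $v\in U-X$.

\begin{lemma}[Twin Lemma]\label{lem:twin}
From $G$ one can construct in polynomial time a preference network on
$U\times\{0,1\}$ whose $\delta$-stable communities are exactly the sets
$X\times\{0,1\}$ such that $X$ has gap $2\delta$.
\end{lemma}

\begin{proof}
Fix a linear order on $U$, and call $b$ the {\em type} of $(x,b)$. Member $(x,b)$
lists the neighbors of $x$ and then the rest of $U$. Each of these two blocks is
in increasing order if $b=0$ and in decreasing order if $b=1$. Her ranking is
obtained by replacing each $u$ in the list by $(u,1-b)$ followed by $(u,b)$.

Suppose that a $\delta$-stable community $S$ contains $(u,b)$ but not $(u,1-b)$.
Only members of type $1-b$ prefer the former to the latter, so a strict majority
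of $S$ has type $1-b$. Hence, for some $u'$, the set $S$ contains $(u',1-b)$ but
not $(u',b)$. By the same reasoning a strict majority of $S$ has type $b$, a
contradiction. So every $\delta$-stable community has the form $X\times\{0,1\}$.

Now let $u\in X$ and $v\notin X$, and fix a copy of each. For $x\in X$, the number
of members among $(x,0),(x,1)$ who prefer the copy of $u$ is
$1+\mathbf 1[x\sim u]-\mathbf 1[x\sim v]$, where $\sim$ denotes adjacency. Thus the
fraction of $X\times\{0,1\}$ that prefers it is $1/2+(a_X(u)-a_X(v))/2$.
\end{proof}

\section{Networks with Many Stable Communities}\label{sec:lower}

In this section, we give our two constructions. The one in
Section~\ref{sec:matrices} is effective for margins bounded away from zero, and
the one in Section~\ref{sec:random} for small margins.

\subsection{Large Margins: Symmetric Matrices}\label{sec:matrices}

For $y,z\in\F_q^d$ we write $y\cdot z=\sum_i y_iz_i$.

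\begin{lemma}[Matrix Lemma]\label{lem:matrix}
Let $q$ be a prime, let $d\ge1$, and let $r_1,\dots,r_m\in\F_q^d$. Suppose that
every non-zero $z\in\F_q^d$ satisfies $z\cdot r_i=0$ for at most $\eps m/2$ indices
$i$. Then
\[
N(mq^d,\delta)\ge\frac m2\,q^{d(d+1)/2}.
\]
\end{lemma}

\begin{proof}
Let $V=\{1,\dots,m\}\times\F_q^d$. Say that $(i,y)$ {\em approves} $(j,z)$ if
\[
y\cdot r_j=z\cdot r_i .
\]
Each member first ranks those whom she approves, in non-decreasing order of their
first coordinate, and then everyone else. The remaining choices are arbitrary. For
a symmetric $d\times d$ matrix $M$ over $\F_q$ and an integer $t$ with
$m/2\le t\le m$, let
\[
S_{M,t}=\{(i,Mr_i):1\le i\le t\}.
\]
By symmetry, $(Mr_i)\cdot r_j=(Mr_j)\cdot r_i$. Therefore
\begin{equation}\label{eq:approve}
(i,Mr_i)\text{ approves }(j,z)\quad\Longleftrightarrow\quad(Mr_j-z)\cdot r_i=0 .
\end{equation}
In particular, every member of $S_{M,t}$ approves all of $S_{M,t}$.

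Consider an outsider $(j,z)$. If $z=Mr_j$, then $j>t$, and every insider ranks
$(j,z)$ below all insiders. If $z\ne Mr_j$, then by \eqref{eq:approve} at most
$\eps m/2\le\eps t$ insiders approve $(j,z)$, and the others rank it below all
insiders. Hence $S_{M,t}$ is a $\delta$-stable community.

Since $t>\eps m/2$, the vectors $r_1,\dots,r_t$ span $\F_q^d$. So $S_{M,t}$
determines both $t$ and $M$. There are at least $m/2$ choices of $t$ and exactly
$q^{d(d+1)/2}$ choices of $M$.
\end{proof}

\begin{proposition}\label{prop:large}
For all $n\ge3$ and $0<\delta<1/2$,
\[
\ln N(n,\delta)\ge\frac{\ln n\,(\ln n-2\ln\ln n)}{2\ln(16/\eps)}-\frac32\ln n .
\]
Consequently, $\ln N(n,\delta)\ge\ln^2n/(20\ln(16/\eps))$.
\end{proposition}

\begin{proof}
We first note that $\ln n-2\ln\ln n\ge(1-2/e)\ln n\ge(\ln n)/4$. The second
statement thus follows from the first by adding the inequality
$\frac32\ln N(n,\delta)\ge\frac32\ln n$.

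By Bertrand's postulate there is a prime $q$ with $8/\eps\le q\le16/\eps$. It
suffices to prove the first statement with $\ln q$ in place of $\ln(16/\eps)$. Let
$m=\lceil6\ln n/\eps\rceil$, so that $2\le m\le q\ln n$, and let $L=\ln(n/m)$. If
$L<\ln q$, then $\ln n-\ln\ln n<2\ln q$ and the claimed bound is negative.
Otherwise put $d=\lfloor L/\ln q\rfloor\ge1$, so that $mq^d\le n$.

Choose $r_1,\dots,r_m$ independently and uniformly from $\F_q^d$. For a fixed
$z\ne0$, the number of indices with $z\cdot r_i=0$ is binomial with mean
$m/q\le\eps m/8$. By the Chernoff bound, it reaches $\eps m/2$ with probability at
most
\[
(e/4)^{\eps m/2}\le e^{-\eps m/6}\le1/n .
\]
There are fewer than $n$ vectors $z$, so some choice satisfies the hypothesis of
the Matrix Lemma. Hence
\[
\ln N(n,\delta)\ge\frac{d(d+1)}2\ln q\ge\frac{L^2}{2\ln q}-\frac L2 .
\]
To finish, use $L\le\ln n$ and
$L^2\ge\ln n\,(\ln n-2\ln m)\ge\ln n\,(\ln n-2\ln\ln n-2\ln q)$.
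\end{proof}

\subsection{Small Margins: Random Graphs}\label{sec:random}

In a random graph, each edge inside a set raises the degrees of two insiders,
whereas each edge leaving the set helps only one outsider. This factor of two
leaves room for many sets in which every insider does better than every outsider.

\begin{proposition}\label{prop:small}
If $\delta\le1/200$ and $\delta^2n\ge e^{200}$, then
\[
\ln N(n,\delta)\ge\frac{\ln^2(\delta^2n)}{50000\,\delta^2}.
\]
\end{proposition}

\begin{proof}
Set
\[
\ell=\tfrac12\ln(\delta^2n),\qquad
k=\Bigl\lfloor\frac{\ell}{625\delta^2}\Bigr\rfloor,\qquad
h=\sqrt{\ell/k},\qquad
\nu=\lceil ke^\ell\rceil,\qquad
p=\tfrac12+0.8h .
\]
Then $\ell\ge100$ and $k\ge16\ell$. It follows that $25\delta\le h\le1/4$ and
$kh\ge4\ell\ge400$. Moreover $2\nu\le4ke^\ell\le e^{2\ell}/\delta^2=n$.

Let $G$ be a random graph on $\nu$ vertices, with each edge present independently
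with probability $1/2$. For a set $X$ of $k$ vertices, consider two events.
\begin{itemize}
\item {\sf In}: every vertex of $X$ has at least $\lfloor(k-1)p\rfloor$ neighbors
in $X$.
\item {\sf Out}: every other vertex has at most $(1/2+0.71h)k$ neighbors in $X$.
\end{itemize}
They depend on disjoint sets of edges, and so are independent. Under {\sf In},
every $u\in X$ has $a_X(u)\ge p-2/k\ge1/2+0.795h$. So if both events hold, $X$ has
gap $0.08h\ge2\delta$.

By Hoeffding's inequality, a given outsider violates {\sf Out} with probability at
most $\exp(-2\cdot0.71^2h^2k)\le e^{-\ell}$. There are at most $ke^\ell$ outsiders,
and they behave independently. Hence
\begin{equation}\label{eq:out}
\Pr[\mathsf{Out}]\ge(1-e^{-\ell})^{ke^\ell}\ge4^{-k}.
\end{equation}

To bound $\Pr[\mathsf{In}]$, we change the measure. Let $P$ and $P'$ be the laws
of the random graph on $X$ with edge probabilities $1/2$ and $p$, respectively. Let
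$K=\binom k2$, and let $Y$ be the number of edges in $X$. A binomial variable is
at least the integer part of its mean with probability at least $1/2$ \cite{KB}.
Thus {\sf In} is an intersection of $k$ increasing events, each of
$P'$-probability at least $1/2$. Increasing events are positively correlated
under a product measure \cite{Harris}, so $P'(\mathsf{In})\ge2^{-k}$. By
Hoeffding's inequality, $P'(Y>pK+k^{3/2}/2)\le e^{-k}$. The event
$\mathcal E=\mathsf{In}\cap\{Y\le pK+k^{3/2}/2\}$ therefore satisfies
\[
P'(\mathcal E)\ge2^{-k}-e^{-k}\ge e^{-k}.
\]
At a graph with $Y$ edges,
\[
\ln\frac{P'}{P}=K\bigl(p\ln(2p)+(1-p)\ln(2-2p)\bigr)+(Y-pK)\ln\frac p{1-p}.
\]
Write $a=p-1/2=0.8h\le1/5$. The coefficient of $K$ in the first term is at most
$2.1a^2$, and $\ln\frac p{1-p}\le5a$. Indeed, the ratios of these two functions to
$a^2$ and $a$ are power series in $a$ with non-negative coefficients, so it is
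enough to check $a=1/5$. On $\mathcal E$ we thus have
$\ln(P'/P)\le0.672\,k\ell+2k\sqrt\ell$, and hence
\begin{equation}\label{eq:in}
\Pr[\mathsf{In}]\ge P(\mathcal E)\ge\exp\bigl(-0.672\,k\ell-2k\sqrt\ell-k\bigr).
\end{equation}

There are $\binom\nu k\ge e^{k\ell}$ choices of $X$. By \eqref{eq:out},
\eqref{eq:in} and $\ell\ge100$, the expected number of sets with gap $2\delta$ is
at least
\[
\exp\Bigl(k\bigl(0.328\,\ell-2\sqrt\ell-1-\ln4\bigr)\Bigr)\ge e^{k\ell/10}.
\]
Some graph has at least this many such sets. The Twin Lemma turns it into a
network with $2\nu\le n$ members, and $k\ge\ell/(1250\delta^2)$ gives the stated
bound.
\end{proof}

\section{The Number of Stable Harmonious Communities}\label{sec:count}

We now show that these constructions are essentially optimal.
Section~\ref{sec:all} treats all margins, up to a constant factor in the exponent.
Sections~\ref{sec:constant} and~\ref{sec:poly} remove that factor when the dissent
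is small.

\subsection{From Bare Majorities to Near Unanimity}\label{sec:all}

\begin{theorem}[All Margins]\label{thm:all}
There are absolute constants $c,C>0$ such that for all $n\ge2$ and $0<\delta<1/2$,
\[
c\,\Phi\le\ln N(n,\delta)\le C\,\Phi,\qquad\text{where}\quad
\Phi=\ln n+\min\left\{n,\ \frac{\ln^2(2+\delta^2n)}{J}\right\}.
\]
\end{theorem}

\begin{proof}
Write $x=\delta^2n$ and $N=N(n,\delta)$. We have $J\ge4\delta^2$ and
$J\ge\ln(1/(4\eps))$ for all $\delta$, and $J\le16\delta^2/3$ for $\delta\le1/4$.

{\em Lower bound.} By \eqref{eq:trivial}, it suffices to show that $\ln N$ is at
least a constant times one of the two terms in the minimum. For the same reason we
may assume $n\ge200^2e^{200}$.

If $\delta>1/200$, then $\ln(16/\eps)\le J+\ln64=O(J)$, and
Proposition~\ref{prop:large} gives $\ln N=\Omega(\ln^2n/J)$. If $\delta\le1/200$
and $x\ge e^{200}$, Proposition~\ref{prop:small} gives
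$\ln N=\Omega(\ln^2(2+x)/J)$. If $x<e^{200}$, we apply
Proposition~\ref{prop:small} with the larger margin
$\delta'=e^{100}/\sqrt n\le1/200$, and obtain $\ln N\ge\ln N(n,\delta')=\Omega(n)$.

{\em Upper bound.} Since $\ln N\le n$, it suffices to show that
$\ln N=O(\ln n+\ln^2(2+x)/J)$. For $\delta\ge1/4$ this follows from
\eqref{eq:crude}. For $\delta<1/4$ and $x<3$ it holds because $1/J=\Omega(n)$.

Suppose that $\delta<1/4$ and $x\ge3$, and let $T=\lceil\delta^{-2}\ln x\rceil$. By
Lemma~\ref{lem:sample}(i), a sample of length $T$ from a $\delta$-stable community
errs in expectation on at most $n^2/(4x^2)=\delta^{-4}/4$ pairs. The errors do not
depend on the order of the sample. So we can assign to each community a multiset
of $T$ members that errs on at most $\delta^{-4}/4$ pairs. As $n/T\le x$, the
number of multisets is
\[
\binom{n+T-1}{T}\le\bigl(e(1+x)\bigr)^T .
\]
By Lemma~\ref{lem:sample}(ii), two communities with the same size and the same
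multiset have a symmetric difference of size at most $2\delta^{-2}=2n/x\le n$. The
number of sets within this distance of a given set is
$\sum_{j\le2n/x}\binom nj\le(ex/2)^{2n/x}$. Hence
\[
\ln N\le\ln n+T\ln\bigl(e(1+x)\bigr)+2\delta^{-2}\ln(ex/2)
=\ln n+O(\delta^{-2}\ln^2x).\qedhere
\]
\end{proof}

\subsection{The Leading Constant}\label{sec:constant}

To sharpen the upper bound, we predict each sampled voter from the ballots of the
earlier ones. In the next lemma, the density $f$ specifies how strongly a ballot
moves weight toward the top of its ranking.

\begin{lemma}[Prediction Lemma]\label{lem:predict}
Let $n\ge2$ and $0<\eta\le1/2$. Let $f:[0,1]\to(0,\infty)$ be a continuous,
non-increasing probability density such that $\ln f$ is convex and $|\ln f|\le B$.
If $\mu=\ln f(\eps+\eta)$ is positive, then
\[
\ln N(n,\delta)\le\frac{\ln^2n+T_0B^2}{2\mu}+T_0\ln\frac1\eta+\ln(4n).
\]
\end{lemma}

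\begin{proof}
Fix a network and a size $m$, and let $\calF$ be the family of $\delta$-stable
communities of size $m$, which we assume to be non-empty. Write $T=T_0$ and
$\tau=\eta/m$.

For $\sigma=(s_1,\dots,s_T)\in V^T$, we define weights $w_t:V\to(0,\tau]$ of total
mass at most $1$. Start with $w_0(v)=\min\{\tau,1/n\}$. Given $w_t$, place
consecutive intervals $I_v$ of lengths $w_t(v)$ in $[0,1]$, starting at $0$ and
following the ranking of $s_{t+1}$. Then set
\[
w_{t+1}(v)=\min\Bigl\{\tau,\ \int_{I_v}f(r)\,dr\Bigr\}.
\]
The total mass is again at most $1$. Since $w_t$ is determined by $s_1,\dots,s_t$,
the function $Q(\sigma)=\prod_{t=0}^{T-1}w_t(s_{t+1})$ satisfies
$\sum_{\sigma}Q(\sigma)\le1$.

Now fix $S\in\calF$ and $u\in S$, and let $\sigma$ be a sample from $S$. Let $R$ be
the right endpoint of $I_u$ in the step from $w_t$ to $w_{t+1}$. Thus $R$ is the
total $w_t$-weight of $u$ and of those whom $s_{t+1}$ prefers to $u$. The members
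of $S$ contribute at most $m\tau=\eta$. Each outsider is preferred to $u$ with
probability at most $\eps$. Hence $\E[R\mid s_1,\dots,s_t]\le\eps+\eta$. As $\ln f$
is convex and non-increasing, Jensen's inequality gives
\[
\E[\ln f(R)\mid s_1,\dots,s_t]\ge\mu .
\]
Let $Z_t(u)=\ln(\tau/w_t(u))\ge0$. Since $\int_{I_u}f\ge w_t(u)f(R)$, we have
\[
0\le Z_{t+1}(u)\le\max\{0,\ Z_t(u)-\ln f(R)\}.
\]
Squaring and taking expectations yields
\[
\E[Z_{t+1}(u)^2]\le\E[Z_t(u)^2]-2\mu\,\E[Z_t(u)]+B^2 .
\]
We sum over $t$ and use $Z_0(u)\le\ln n$ to get
\[
\sum_{t=0}^{T-1}\E[Z_t(u)]\le\frac{\ln^2n+TB^2}{2\mu}.
\]
This holds for every $u\in S$. The voter $s_{t+1}$ is uniform in $S$ and
independent of $w_t$, and $\ln\frac1{m\,w_t(u)}=Z_t(u)+\ln\frac1\eta$. Averaging over
$u$, we obtain
\begin{equation}\label{eq:cost}
\E\Bigl[\ln\frac1{Q(\sigma)}\Bigr]-T\ln m
\le\frac{\ln^2n+TB^2}{2\mu}+T\ln\frac1\eta .
\end{equation}

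Finally, choose $S$ uniformly from $\calF$ and then sample $\sigma$ from $S$. With
$H$ denoting entropy in natural units,
\[
\ln|\calF|=H(\sigma)-H(\sigma\mid S)+H(S\mid\sigma).
\]
Here $H(\sigma\mid S)=T\ln m$. As $Q$ does not depend on $S$, Gibbs' inequality
gives $H(\sigma)\le\E[\ln(1/Q(\sigma))]$. With probability at least $1-1/n$, the
set $S$ is the unique set of size $m$ that $\sigma$ identifies. So by Fano's
inequality, $H(S\mid\sigma)\le\ln2+\frac1n\ln2^n=\ln4$. Thus $\ln|\calF|$ exceeds
the right side of \eqref{eq:cost} by at most $\ln4$. Summing over the $n$ values
of $m$ completes the proof.
\end{proof}

For a fixed margin, we state the result in terms of the large-deviation rate of
the uniform distribution on $[0,1]$,
\[
I(\delta)=\max_{\theta>0}\Bigl(\ln\frac{\theta}{1-e^{-\theta}}-\theta\eps\Bigr)
=\max_{\theta>0}\Bigl(\theta\delta-\ln\frac{\sinh(\theta/2)}{\theta/2}\Bigr).
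\]
Since $\sinh y\le ye^{y^2/6}$ for $y\ge0$, the choice $\theta=12\delta$ shows that
$I(\delta)\ge6\delta^2$. The maximum is attained, because the expression tends to
$0$ as $\theta\to0$ and to $-\infty$ as $\theta\to\infty$.

\begin{theorem}[Leading Constant]\label{thm:constant}
\begin{enumerate}
\item[(i)] For fixed $\delta\in(0,1/2)$ and $n\to\infty$,
\[
\ln N(n,\delta)\le\frac{\ln^2n}{2I(\delta)}+O_\delta(\ln n\ln\ln n)
\le(1+o(1))\frac{\ln^2n}{12\delta^2}.
\]
\item[(ii)] There is an absolute constant $C$ such that for all $n\ge3$ and
$\eps\le1/16$, with $\Lambda=\ln(1/\eps)$,
\[
\left|\ln N(n,\delta)-\frac{\ln^2n}{2\Lambda}\right|
\le C\left(\frac{\ln^2n}{\Lambda^2}+\ln n\right).
\]
In particular, $N(n,\delta)=n^{(1/2+o(1))\log_{1/\eps}n}$ if $\eps\to0$ and
$\eps=n^{-o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), let $\theta$ attain the maximum in $I(\delta)$. Apply the Prediction Lemma
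with $f(r)=\theta e^{-\theta r}/(1-e^{-\theta})$ and $\eta=1/\ln n$. Then
$\mu=I(\delta)-\theta/\ln n$, while $B=O_\delta(1)$ and $T_0=O_\delta(\ln n)$. This
gives the stated bound.

For the lower bound in (ii), Proposition~\ref{prop:large} gives
\[
\ln N(n,\delta)\ge\frac{\ln^2n}{2(\Lambda+\ln16)}-\frac{\ln n\ln\ln n}{\Lambda}-\frac32\ln n .
\]
The first term is $\ln^2n/(2\Lambda)-O(\ln^2n/\Lambda^2)$. For the second, we have
$\ln n\ln\ln n/\Lambda\le\ln^2n/\Lambda^2+(\ln\ln n)^2$ and $(\ln\ln n)^2\le\ln n$.

For the upper bound in (ii), note that $J\ge\Lambda-\ln4\ge\Lambda/2$. If
$\Lambda>\ln n$, then $T_0\le12$ and \eqref{eq:crude} suffices. Otherwise
$T_0\le13\ln n/\Lambda$, and we apply the Prediction Lemma with
\[
\eta=\eps,\qquad f(r)=\frac{2\eps(1+2\eps)}{(r+2\eps)^2}.
\]
This is a decreasing probability density on $[0,1]$ with a convex logarithm. Since
$f(0)=1/f(1)=(1+2\eps)/(2\eps)\le1/\eps$, we may take $B=\Lambda$. Since
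$f(2\eps)\ge1/(8\eps)$, we have $\mu\ge\Lambda-\ln8\ge\Lambda/4$. Hence
\[
\ln N(n,\delta)\le\frac{\ln^2n}{2(\Lambda-\ln8)}+39\ln n+\ln(4n),
\]
and the first term is $\ln^2n/(2\Lambda)+O(\ln^2n/\Lambda^2)$.
\end{proof}

\subsection{Polynomially Small Dissent}\label{sec:poly}

When $\eps$ is a fixed negative power of $n$, the error term in
Theorem~\ref{thm:constant} is as large as the main term. But samples now have
bounded length, so we can afford to discard low-ranked candidates outright.

\begin{lemma}\label{lem:shrink}
Let $n\ge2$, and suppose that $\rho=2T_0^2\eps$ is at most $1/2$. For every integer
$m\ge1$, the number of $\delta$-stable communities $S$ with $m\le|S|<2m$ in a
network with $n$ members is at most
\[
2m\prod_{t=0}^{T_0-1}\Bigl(4+\frac{\rho^tn}{m}\Bigr).
\]
\end{lemma}

\begin{proof}
Write $T=T_0$. Given $\sigma=(s_1,\dots,s_T)$, let $W_0=V$. Let $W_t$ consist of the
$\lfloor\rho|W_{t-1}|\rfloor+2m$ elements of $W_{t-1}$ that $s_t$ ranks highest, or
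of all of $W_{t-1}$ if there are fewer. By induction, $|W_t|\le\rho^tn+4m$. Call
$\sigma$ {\em admissible} if $s_{t+1}\in W_t$ for all $0\le t<T$. There are at most
$\prod_{t<T}(\rho^tn+4m)$ admissible sequences.

Let $\sigma$ be a sample from a $\delta$-stable community $S$ with $m\le|S|<2m$. A
member $u\in S\cap W_{t-1}$ is left out of $W_t$ only if $s_t$ prefers more than
$\rho|W_{t-1}|$ elements of $W_{t-1}-S$ to $u$. Given $s_1,\dots,s_{t-1}$, the
expected number of such elements is at most $\eps|W_{t-1}|$. By Markov's
inequality, $u$ is left out at this step with probability at most
$\eps/\rho=1/(2T^2)$. Since $s_{t+1}$ is independent of $W_t$, it follows that
$\Pr[s_{t+1}\notin W_t]\le t/(2T^2)$. So $\sigma$ is admissible with probability at
least $3/4$. It also identifies $S$ with probability at least $3/4$.

Thus each community in the given size range is identified by at least $m^T/2$
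admissible sequences. By Lemma~\ref{lem:sample}(ii), each sequence identifies at
most $m$ such communities. Double counting gives the bound.
\end{proof}

\begin{theorem}[Exact Exponents]\label{thm:poly}
Fix an integer $D\ge3$ and a real number $\kappa\ge4D$, and let
$\eps=\kappa n^{-1/D}$. As $n\to\infty$,
\[
N(n,\delta)=\Theta\bigl(n^{(D-1)/2+1/D}\bigr),
\]
with constants depending only on $D$ and $\kappa$.
\end{theorem}

\begin{proof}
For the lower bound, choose a prime $q$ with $n^{1/D}/2\le q\le n^{1/D}$. Let
$m=q$, $d=D-1$ and $r_i=(1,i,\dots,i^{d-1})$. A non-zero polynomial of degree less
than $d$ has fewer than $D\le\eps q/2$ roots in $\F_q$, so the Matrix Lemma
applies. It gives a network with $q^D\le n$ members and at least
$\frac12q^{D(D-1)/2+1}$ communities, as required.

For the upper bound, first consider communities with fewer than $1/\eps$ members.
They tolerate no dissent, so each is an initial segment of the ranking of each of
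its members. Any two are therefore nested or disjoint, and there are at most $2n$
of them.

For large $n$ we have $T_0=6D+1$, so $\rho=O(\eps)$ and Lemma~\ref{lem:shrink}
applies. We use it for all $m=2^j\lceil1/\eps\rceil\le n$ with $j\ge0$. Since
$n=\kappa^D\eps^{-D}$, we have $\rho^tn/m=O(2^{-j}\eps^{-(D-1-t)})$. We bound the
factors in the lemma as follows.
\begin{itemize}
\item The factor with $t=0$, multiplied by $2m$, is at most $10n$.
\item The factor with $t=1$, summed over $j$, is $O(\ln n+\eps^{-(D-2)})$. This is
$O(\eps^{-(D-2)})$ because $D\ge3$.
\item Each factor with $t\ge2$ is $O(\eps^{-\max\{0,D-1-t\}})$, uniformly in $j$.
\end{itemize}
The total is $O(n\,\eps^{-(D-1)(D-2)/2})$. This is the claimed order, since
\[
1+\frac{(D-1)(D-2)}{2D}=\frac{D-1}2+\frac1D .\qedhere
\]
\end{proof}

\section{Complexity of Enumeration}\label{sec:complexity}

In \cite{BCMT}, the standard suggested for {\em enumerability} is a running time
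of $O(n^k)$ times the number of communities, for a constant $k$. In this section,
we observe that stable harmonious communities do not meet this standard, assuming
the Exponential Time Hypothesis (ETH). The hardness comes from the following
theorem, in which $\widetilde\Omega(\log n)$ suppresses lower-order factors.

\begin{theorem}[Rubinstein {\cite[Theorem 1.2]{Rubinstein}}]\label{thm:rub}
There is a function $\xi=\xi(n)=o(1)$ such that, assuming ETH, time
$n^{\widetilde\Omega(\log n)}$ is needed to distinguish $n$-vertex graphs that have
a $(1,\xi)$-cluster from those that have no $(\beta+\xi,\beta)$-cluster for any
$\beta\in[0,1]$.
\end{theorem}

\begin{proposition}
Fix $\delta\in(0,1/2)$ and assume ETH. Deciding whether a preference network has a
$\delta$-stable community other than $V$ requires time
$n^{\widetilde\Omega(\log n)}$. Consequently, the $\delta$-stable communities cannot
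be listed deterministically in time polynomial in $n$ and in their number.
\end{proposition}

\begin{proof}
Take a graph as in Theorem~\ref{thm:rub}, large enough that
$\xi\le2\delta\le1-\xi$. We can test directly whether the whole vertex set is a
$(1,\xi)$-cluster, so assume that it is not. In the first case, some proper subset
has gap $1-\xi\ge2\delta$. In the second case, no proper subset $X$ has gap
$2\delta$, since it would be a $(\beta+\xi,\beta)$-cluster with
$\beta=\max_{v\notin X}a_X(v)$. The Twin Lemma now gives the first statement.

For the second, run the listing algorithm for as long as it is allowed when there
is only one community. Then $V$ is the only community if and only if the algorithm
has halted with the list $\{V\}$.
\end{proof}

\section{Remarks}

We close with a consequence for graphs and with the cases in which our bounds do
not meet.

\subsubsection*{Clusters in Graphs}

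An $(\alpha,\beta)$-cluster has gap $\alpha-\beta$. For $0<\alpha-\beta<1$, the Twin
Lemma therefore shows that an $n$-vertex graph has at most
$N(2n,(\alpha-\beta)/2)$ such clusters. So all upper bounds of
Section~\ref{sec:count} apply to the model of \cite{Mishra}.

\subsubsection*{Constants and Exponents}

For a fixed margin, Proposition~\ref{prop:large} and
Theorem~\ref{thm:constant}(i) place the limit points of $\ln N(n,\delta)/\ln^2n$
between $1/(2\ln(16/\eps))$ and $1/(2I(\delta))$. The ratio of these bounds tends
to $1$ as $\eps\to0$. For small $\delta$, Proposition~\ref{prop:small} matches the
upper bound only up to a large absolute constant. We do not know whether
$1/(2I(\delta))$ is the true constant for any fixed $\delta$.

Theorem~\ref{thm:poly} covers dissent of order $n^{-1/D}$ only for integers
$D\ge3$, and only with a sufficiently large constant $\kappa$.
Lemmas~\ref{lem:matrix} and~\ref{lem:shrink} also apply between these scales, but
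they give different exponents there. The exact exponent in between remains open.

\end{document}
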